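\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\icx}{\le_{\rm icx}}
\newcommand{\st}{\le_{\rm st}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Decomposition Inequality for Multi-Server Queues with Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a first-come first-served queue with $c$ servers, who leave for vacations only when nobody is waiting. For one server, the classical decomposition theorems express the effect of the vacations as an independent additive term. We show that, for every $c$ and for i.i.d.\ service times with any distribution of finite mean, the decomposition survives as an upper bound in the increasing convex order.

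For an arbitrary arrival process and i.i.d.\ vacations with a finite second moment, the waiting time of a randomly chosen customer is bounded by the waiting time without vacations plus an independent term that depends on the vacation distribution alone. This term is the residual vacation time when the vacations have a decreasing failure rate. In general we obtain a term with nine times that mean. For a stable $M^X/G/c$ queue whose servers leave together when it empties and return at a stopping time of finite mean, the Fuhrmann--Cooper formula for the number of customers holds as an inequality, with the single-server term unchanged. We also show that exponential setups, performed in parallel, add at most one mean setup time to the mean wait.
\end{abstract}

\section{Introduction}

Consider a station with $c$ identical servers and one waiting line, where customers are served in order of arrival. From time to time a server who has nothing to do leaves for a {\it vacation}, alone or together with other idle servers. We ask how much the vacations add to the congestion of the {\it regular system}, that is, of the same station without vacations.

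For $c=1$ and Poisson input the answer is the decomposition property. In steady state,
\begin{equation}\label{classical}
W_v\stackrel{d}{=}W+V^e,\qquad N_v\stackrel{d}{=}N+Z,
\end{equation}
with independent summands. Here $W$ and $N$ are the waiting time and the number of customers in the regular system, and the subscript $v$ refers to the system with vacations. The first identity concerns multiple vacations, and $V^e$ is the residual vacation time. The second holds for general stopping rules, and $Z$ is the number of customers at a random moment of a vacation.

This study shows that for several servers and general i.i.d.\ service times the two identities persist as inequalities in the increasing convex order $\icx$. There are three results.
\begin{itemize}
\item Let the arrival process be arbitrary. Let the vacations be i.i.d.\ with $E[V^2]<\infty$, and let them begin only when nobody waits. Then $W_v\icx W+R$ for a customer chosen at random among the first $n$, where the law of $R$ depends only on that of $V$. If $V$ has a decreasing failure rate (DFR), one can take $R=V^e$, which is best possible for every $c$. For any $V$ one can take $R$ with $E[R]=9E[V^e]$ (Theorem \ref{thm.wait}).
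\item In a stable $M^X/G/c$ queue whose servers leave together when it empties and return together at a stopping time of finite mean, $N_v\icx N+Z$ (Theorem \ref{thm.number}).
\item If idle servers are switched off and are restarted in parallel with exponential setup times $V$, then $W_v\icx W+V$, again for arbitrary arrivals (Theorem \ref{thm.setup}).
\end{itemize}
Thus the price of the vacations is bounded explicitly, although the regular $M/G/c$ queue itself has no known general solution. The bound involves neither the number of servers nor the service distribution.

The single-server theory is surveyed by Doshi \cite{Doshi86}. Fuhrmann and Cooper \cite{FC} prove the second identity in (\ref{classical}), and Shanthikumar \cite{Shanthi} extends it to batch arrivals. Doshi \cite{Doshi85} and Levy and Kleinrock \cite{LK} decompose the waiting time. Our starting point is the work of Kleiner, Frostig and Perry \cite{KFP}. They let an $M^X/G/1$ working mode alternate with an arbitrary vacation mode, and they factor the conditional probability generating function (PGF) of the number of customers into three terms. For several servers they obtain a decomposition in a {\it quasi} $M^X/G/c$ model, where the customers left over from the vacation are released one busy period at a time. Section \ref{sec.general} gives a counterpart of their theorem for the true $M^X/G/c$ queue.

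Earlier work on several servers concerns two kinds of models: (i) {\it vacation} models and (ii) {\it setup} models.

In type (i) the decomposition results that we know of require exponential services. Levy and Yechiali \cite{LY} introduce the $M/M/c$ queue with individual vacations, and Chao and Zhao \cite{CZ} solve $GI/M/c$ models by matrix-geometric methods. Tian, Li and Cao \cite{TLC} and Tian and Zhang \cite{TZ} prove decompositions conditional on all the servers being busy.

In type (ii), Gandhi, Harchol-Balter and Adan \cite{GHA} find an exact decomposition for the $M/M/c$ queue with exponential setups performed one at a time. Gandhi and Harchol-Balter \cite{GH} observe that it is a very good approximation for general services. For parallel setups and exponential services, Phung-Duc \cite{PD} gives exact solutions when the setups are exponential, and Williams et al.\ \cite{WWH} give bounds when they are constant. Hong and Scully \cite{HS} allow renewal arrivals and general services and setups. They compare the system, under the preemptive Gittins policy, with one fast server, and their error terms grow with $c$ and with the load. We compare the system with the same $c$ servers without vacations, and no such terms appear.

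The proofs use the fact that the delays of different servers reinforce each other. This is closely related to Weber's theorem \cite{Weber} that the mean wait in a $G/GI/c$ queue is convex in $c$, and we prove the form that we need. We then compare the vacation system with copies of itself shifted in time, or with a regular system in which extra customers are held back.

Section 2 describes the model and proves the two decomposition inequalities. Section 3 applies them to multiple vacations and to a general vacation mode, and then treats systems with setup times.

\section{The Decomposition Result}
We first fix the model and the notation. We then treat the waiting time, and after it the number of customers.

\subsection{Model Description}\label{sec.model}

Customers $1,2,\dots$ arrive at epochs $0\le a_1\le a_2\le\cdots$, with $a_i\to\infty$. The joint law of these epochs is arbitrary, and ties represent batches. The system starts empty. Services begin in the order of the indices and are never interrupted. The service times $S_1,S_2,\dots$ are i.i.d.\ copies of a variable $S>0$ with finite mean, and they are independent of the arrivals.

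The vacation lengths are i.i.d.\ copies of a variable $V>0$, independent of the arrivals and of the service times. Put $m=E[V]$ and $\bar F(t)=P(V>t)$. The residual vacation time $V^e$ has density $\bar F(t)/m$ and mean $E[V^2]/(2m)$.

\begin{assumption}\label{as.rule}
A vacation is begun by one idle server or by a group of idle servers, at a moment when no customer is waiting. This may be an arrival epoch, just before the customer is admitted. Each vacation receives a new length, and a group returns together. A server who is present is never idle while a customer waits. The decision to begin a vacation may depend on anything except the lengths of the services and vacations that have not yet begun.
\end{assumption}

This covers single and multiple vacations, taken individually or synchronously, by all the servers or by some of them.

The system can be built step by step, as in Kiefer and Wolfowitz \cite{KW}. The state is $(i,x)$, where $i$ is the next customer to be served and $x_j$ is the time from which server $j$ is available. The initial state is $(1,0)$. For a scalar $u$, the vectors $x+u$ and $x\vee u$ are defined coordinatewise. The indicator vector of a set $J$ of servers is $\one_J$, and $\one=(1,\dots,1)$. There are two kinds of steps.
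\begin{itemize}
\item {\it Vacation step.} A nonempty set $J$ and a time $\sigma$ with $\max_{j\in J}x_j\le\sigma\le a_i$ are chosen. A new length $V$ is drawn, and $x_j$ becomes $\sigma+V$ for all $j\in J$.
\item {\it Service step.} The vector $x$ is replaced by $x\vee a_i$. Customer $i$ starts at $s_i=\min_jx_j$, the time $S_i$ is added to a smallest coordinate, and $i$ increases by one.
\end{itemize}
The regular system has only service steps. A service step is a nondecreasing map of the sorted vector, so vacations cannot make any customer start earlier.

Let $W^{(n)}$ and $W_v^{(n)}$ be the waiting times, in the regular system and in the vacation system, of a customer chosen uniformly from $1,\dots,n$. We write $X\st X'$ for the usual stochastic order. We write $X\icx X'$ if $E[g(X)]\le E[g(X')]$ for all nondecreasing convex $g$. It suffices to check this for the functions $(w-l)^+$, and hence for the class $\mathcal F$ of nondecreasing convex functions on $\mathbb R$ with a bounded continuous derivative. The terms of a sum on the right of $\icx$ are always independent.

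\subsection{Decomposition of the Waiting Time}

We begin with the regular system. Fix $n$ customers with nonrandom arrival epochs. A {\it schedule from} $x\in\mathbb R^c$ starts their services at times $s_1\le\dots\le s_n$ with $s_i\ge a_i$, and does not use server $j$ before $x_j$. It may be random and may leave servers idle, but each service time must be independent of everything decided up to and including its start. The {\it greedy} schedule sends each customer to a server with the smallest availability time and starts the service as soon as possible.

We use two costs:
\begin{align}
C&=\sum_{i=1}^nf(s_i-a_i),\qquad f\in\mathcal F,\label{costW}\\
C&=\int_0^T\varphi(N(t))\,dt.\label{costN}
\end{align}
In (\ref{costN}), $N(t)$ is the number of customers present, and $\varphi\ge0$ is nondecreasing and convex with bounded increments. Let $h(x)$ be the expected cost of the greedy schedule from $x$. The greedy starting times are nondecreasing, Lipschitz and piecewise linear in $x$. Hence $h$ is nondecreasing and Lipschitz and has one-sided directional derivatives. It is symmetric, and it depends on $x$ only through $x\vee a_1$. We write $\partial_jh$ for the left partial derivative.

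We say that server 1 {\it makes a run from} $t_1$ if it starts no service before $t_1$ and then acts as follows at $t_1,t_2,\dots$. If some customer arrived strictly before $t_k$ and did not start strictly before $t_k$, server 1 takes the first such customer $i_k$, and $t_{k+1}$ is the end of this service. Otherwise the run is over. The {\it weight} of a run with $M$ customers is
\[
\sum_{k=1}^Mf'(t_k-a_{i_k})\qquad\text{or}\qquad
\sum_{k=2}^{M+1}\bigl[\varphi(N(t_k-))-\varphi(N(t_k-)-1)\bigr]1_{\{t_k\le T\}}
\]
for the costs (\ref{costW}) and (\ref{costN}), respectively.

\begin{lemma}\label{lem.run}
The following hold for both costs.
\begin{enumerate}
\item[(a)] Let $y\ge x$ and $y_1=x_1$. If server 1 makes a run from $x_1$ in some schedule from $y$, then $\partial_1h(x)$ is at most the expected weight of that run.
\item[(b)] If $z,z'\ge0$ have disjoint supports, then
\[h(x+z)-h(x)\le h(x+z'+z)-h(x+z').\]
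\item[(c)] If the coordinates of $x$ are equal on a nonempty set $J$, then for $J'\subseteq J$ and $\varepsilon>0$,
\[
h(x)-h(x-\varepsilon\one_{J'})\ge\frac{|J'|}{|J|}\bigl[h(x)-h(x-\varepsilon\one_J)\bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In the greedy schedule from $x$, break ties in favor of server 1. Then server 1 makes a run from $t_1=x_1$. Indeed, if the first customer who did not start before $t_k$ arrived before $t_k$, then the smallest availability time offered to this customer is $t_k$, and the customer goes to server 1.

Let this run have $M$ customers, and lower $x_1$ by a small $\varepsilon$. The customers of the run start $\varepsilon$ earlier. Any other customer who started before $t_{M+1}$ chose a server available strictly earlier than server 1, and is unaffected. The remaining customers arrive at $t_{M+1}$ or later, so they too are unaffected. The cost therefore drops by $\varepsilon$ times the weight, up to $o(\varepsilon)$. By dominated convergence,
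\begin{equation}\label{derivative}
\partial_1h(x)=E[\text{weight of the greedy run}].
\end{equation}

We now compare this schedule with the one in (a), called the second schedule. We use the classical device of attaching service times to servers. Take two independent i.i.d.\ sequences of service times. In both schedules let the $k$th service of server 1 last $S'_k$, and let the $l$th service begun at the other servers last $S''_l$. This changes the law of neither schedule, and the epochs $t_k$ become common to both. Let $r_l$ and $\tilde r_l$ be the starting times of the $l$th service at the other servers in the greedy and in the second schedule. They are $\infty$ if there is no such service.

Suppose that both runs have at least $k-1$ customers. We claim that
\begin{equation}\label{claim}
\tilde r_l<t_k\quad\Longrightarrow\quad r_l\le\tilde r_l .
\end{equation}
Use induction on $l$, and suppose that $r_l>t:=\tilde r_l$. Up to time $t$, server 1 makes the same starts in both schedules. The other servers make at least $l$ starts in the second schedule and exactly $l-1$ in the greedy one. So in the greedy schedule some customer has arrived by $t$ and has not started by $t$, and no server is available at $t$. Consequently at most $l-1$ of the epochs
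\[
x_2,\dots,x_c,\quad r_1+S''_1,\dots,r_{l-1}+S''_{l-1}
\]
are $\le t$. In the second schedule each of the first $l$ starts follows its own availability epoch. Thus at least $l$ of the epochs
\[
y_2,\dots,y_c,\quad \tilde r_1+S''_1,\dots,\tilde r_{l-1}+S''_{l-1}
\]
are $\le t$. But the second list dominates the first term by term. This contradiction proves (\ref{claim}).

By (\ref{claim}), strictly before $t_k$ the second schedule has no more starts and no more departures than the greedy one. Hence its value of $N(t_k-)$ is at least as large. If $k\le M$, its first customer not started before $t_k$ has index at most $i_k$. So its run also has a $k$th customer, who has waited at least $t_k-a_{i_k}$. By induction on $k$ and convexity, each term in the weight of the greedy run is at most the corresponding term for the second run. All terms are nonnegative, so (a) follows from (\ref{derivative}).

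Apply (a) to the greedy schedule from $y$. By (\ref{derivative}) and symmetry, each $\partial_jh$ is nondecreasing in the coordinates other than $j$. Integrating along the coordinates of $z$, one at a time, gives (b). Finally, the left side of (c) depends only on $|J'|$. It vanishes at $|J'|=0$ and is concave in $|J'|$ by (b). This gives (c).
\end{proof}

We can now state the first result. Recall that the renewal function of $V$ is $\sum_{k\ge1}P(V_1+\dots+V_k\le t)$. It is concave on $[0,\infty)$ whenever $V$ is DFR (Brown \cite{Brown}).

\begin{theorem}\label{thm.wait}
Let Assumption \ref{as.rule} hold and let $E[V^2]<\infty$. Then for every $c$ and every $n$,
\begin{equation}\label{main}
W^{(n)}\st W_v^{(n)}\icx W^{(n)}+R,
\end{equation}
where $R$ can be chosen as follows.
\begin{enumerate}
\item[(a)] If the renewal function of $V$ is concave, in particular if $V$ is DFR, then $R=V^e$.
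\item[(b)] For every $V$, one can take the nonnegative variable $R$ with
\[
E[e^{-\alpha R}]=\frac{1}{2+8\alpha E[V^e]-E[e^{-\alpha V^e}]},\qquad E[R]=9E[V^e].
\]
\end{enumerate}
\end{theorem}

The idea is as follows. The damage caused by one vacation depends on the state of the other servers, and we cannot compute it. Suppose, however, that all the activity of the servers is postponed by $u$. On the one hand, every wait grows by exactly $u$. On the other hand, every vacation is moved by $u$ and meets servers who are more heavily loaded, so Lemma \ref{lem.run}(b) applies. This gives one inequality for each real $u$, and a suitable combination of them eliminates the unknown damage.

\begin{proof}
The first inequality was noted in Section \ref{sec.model}. For the second we condition on the arrivals, so that the $a_i$ are constants. For $f\in\mathcal F$ and real $u$ put
\[
D(u)=E[f(W_v^{(n)}+u)]-E[f(W^{(n)})].
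\]
This is a convex differentiable function of $u$.

\medskip\noindent{\it Step 1: a sufficient condition.} Let $d>0$, and let $\mu$ be a measure on $(0,\infty)$ with $\int u\,\mu(du)<\infty$. Let $R$ be the value of a subordinator with drift $d$ and L\'evy measure $\mu$ at an independent exponential time of mean one. Thus
\begin{equation}\label{LST}
E[e^{-\alpha R}]=\Bigl(1+d\alpha+\int(1-e^{-\alpha u})\mu(du)\Bigr)^{-1},\qquad E[R]=d+\int u\,\mu(du).
\end{equation}
We show that (\ref{main}) holds with this $R$ if, for all $f\in\mathcal F$,
\begin{equation}\label{goal}
D(0)\le d\,D'(0)+\int\bigl[D(u)-D(0)\bigr]\mu(du).
\end{equation}
Given $g\in\mathcal F$, take $f(w)=E[g(w+R)]$, which is in $\mathcal F$. By (\ref{LST}), the measure $P(R>t)dt$ is the convolution of the law of $R$ with $d\,\delta_0+\mu(t,\infty)dt$. Hence
\[
f(w)-g(w)=\int_0^\infty g'(w+t)P(R>t)\,dt=d\,f'(w)+\int\bigl[f(w+u)-f(w)\bigr]\mu(du).
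\]
So the right side of (\ref{goal}) equals $E[f(W_v^{(n)})]-E[g(W_v^{(n)})]$. Then (\ref{goal}) reads $E[g(W_v^{(n)})]\le E[g(W^{(n)}+R)]$, as required.

\medskip\noindent{\it Step 2: shifting the servers.} Fix $f\in\mathcal F$. We construct a nondecreasing Lipschitz function $\Gamma$, equal to zero on $(-\infty,0]$, such that
\begin{equation}\label{K}
K(u):=E[\Gamma(u+V)]-\Gamma(u)=\int_0^\infty\Gamma'(t)\,P(u<t<u+V)\,dt
\end{equation}
satisfies
\begin{equation}\label{shift}
K(u)\le D(u)\quad(u\ge0),\qquad K(u)\ge D(u)\quad(u\le0).
\end{equation}

Let $h_i$ be the function $h$ for the cost (\ref{costW}) and the customers $i,\dots,n$, with $h_{n+1}=0$. Then $h_i(z)=G_i(z\vee a_i)$, where
\[
G_i(z)=f(\min\nolimits_jz_j-a_i)+E[h_{i+1}(z+S\one_{\{j(z)\}})]
\]
and $j(z)$ is the index of a smallest coordinate. The function $G_i$ is nondecreasing on $\mathbb R^c$. Along the steps of the vacation system we follow the quantity
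\[
\Phi=\sum_{l<i}f(s_l+u-a_l)+h_i(x+u),
\]
until customer $n$ has started. Its final value has mean $nE[f(W_v^{(n)}+u)]$. Its initial value $h_1(u\one)$ is at least $h_1(0)=nE[f(W^{(n)})]$, with equality for $u\le0$.

In a service step the conditional mean of the increment of $\Phi$ is
\[
G_i\bigl((x\vee a_i)+u\bigr)-G_i\bigl((x+u)\vee a_i\bigr).
\]
This is $\ge0$ for $u\ge0$ and $\le0$ for $u\le0$.

In a vacation step, let $\gamma_u(v)$ be the value of $h_i$ at the vector with coordinates $\sigma+v$ for $j\in J$ and $x_j+u$ for $j\notin J$. We have $h_i(x+u)\le\gamma_u(u)$. Equality holds for $u\le0$, since then $x_j+u\le\sigma+u\le a_i$ on $J$. So the increment of $\Phi$ is at least $\gamma_u(u+V)-\gamma_u(u)$, with equality for $u\le0$. By Lemma \ref{lem.run}(b), the difference $\gamma_w(u+V)-\gamma_w(u)$ is nondecreasing in $w$. Therefore the increment is at least
\begin{equation}\label{increment}
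\gamma_0(u+V)-\gamma_0(u)
\end{equation}
for $u\ge0$, and at most (\ref{increment}) for $u\le0$. Define
\[
\Gamma(v)=\frac1nE\Bigl[\sum_{\text{vacation steps}}\bigl(\gamma_0(v)-\gamma_0(0)\bigr)\Bigr].
\]
The vacations of one server are disjoint and begin in $[0,a_n]$. By Wald's identity the mean number of vacation steps is at most $c(a_n+1)/E[\min(V,1)]$. Hence $\Gamma$ is Lipschitz and all the sums above are integrable. Clearly $\Gamma$ is nondecreasing, and it vanishes for $v\le0$ because $\sigma\le a_i$. Each length $V$ is independent of the function $\gamma_0$ of its step, so the expected sum of the terms (\ref{increment}) is $nK(u)$. Adding all the increments gives (\ref{shift}). In particular, $K(0)=D(0)$.

\medskip\noindent{\it Step 3: proof of (a).} The renewal function has a nonincreasing density $\eta$, which tends to $1/m$ by the elementary renewal theorem. So $k(t)=m\eta(t)-1$ decreases to zero. Define $\mu$ by $\mu(t,\infty)=k(t+)$. The renewal identity $\bar F(t)+\int_0^t\eta(s)\bar F(t-s)ds=1$ becomes
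\begin{equation}\label{renewal}
m\bar F(t)+\int_0^tk(s)\bar F(t-s)\,ds=\int_t^\infty\bar F(s)\,ds.
\end{equation}
Integrating (\ref{renewal}) gives $\int u\,\mu(du)=E[V^e]-m<\infty$. Taking Laplace transforms in (\ref{renewal}) shows that $V^e$ has the transform (\ref{LST}) with $d=m$. It remains to verify (\ref{goal}).

By (\ref{K}) and (\ref{renewal}), for $u\le0$,
\[
mK(u)+\int_0^\infty k(s)K(u+s)\,ds=\int_0^\infty\Gamma'(t)\int_{t-u}^\infty\bar F(s)\,ds\,dt=\int_{-\infty}^uK(r)\,dr.
\]
Subtract this identity at $u=-\varepsilon$ from the one at $u=0$, and use Fubini's theorem:
\[
\int_{-\varepsilon}^0K(r)\,dr=m\bigl[K(0)-K(-\varepsilon)\bigr]+\int\mu(du)\int_{-\varepsilon}^0\bigl[K(u+r)-K(r)\bigr]dr.
\]
By (\ref{shift}) and convexity, $K(0)-K(-\varepsilon)\le D(0)-D(-\varepsilon)\le\varepsilon D'(0)$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $K$ is Lipschitz, dominated convergence gives
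\[
K(0)\le mD'(0)+\int\bigl[K(u)-K(0)\bigr]\mu(du).
\]
Another application of (\ref{shift}) gives (\ref{goal}).

\medskip\noindent{\it Step 4: proof of (b).} Let $V^*$ have the length-biased law $vP(V\in dv)/m$, so that $E[V^*]=2E[V^e]$. Take $V$, a copy $V'$ of $V$, $V^e$ and $V^*$ independent. Fix $t>0$ and put $p=\bar F(t)$ and $\theta=P(V^*>t)$. By symmetry,
\[
P(t<V^*<V)=\frac{E[V';\,t<V'<V]}{m}\le\frac{E[\min(V,V');\,V>t,\,V'>t]}{2m}\le\frac{p\theta}2.
\]
Hence $P(V>t+V^*)\le p(1-\theta)+p\theta/2$. Next, $(\bar F(s)-p)(\bar F(t-s)-p)\ge0$ for $0\le s\le t$, and $\int_0^t\bar F(s)ds=m(1-\theta)+tp$. Therefore
\[
P(V^e<t<V^e+V)=\frac1m\int_0^t\bar F(s)\bar F(t-s)\,ds\ge2p(1-\theta).
\]
Together these estimates give
\[
4P(V>t+V^*)\le2P(V>t)+P(V^e<t<V^e+V).
\]
Multiply by $\Gamma'(t)\ge0$ and integrate. By (\ref{K}),
\[
4E[K(-V^*)]\le2K(0)+E[K(V^e)].
\]
By (\ref{shift}) the same inequality holds for $D$. Convexity gives $E[D(-V^*)]\ge D(0)-2E[V^e]D'(0)$, and so
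\[
D(0)\le8E[V^e]\,D'(0)+E[D(V^e)-D(0)].
\]
This is (\ref{goal}) with $d=8E[V^e]$ and $\mu$ the law of $V^e$.
\end{proof}

{\large\bf Special cases:}
\begin{enumerate}
\item $V$ is exponential. Then $V^e$ is distributed as $V$, and the vacations add at most $E[V]$ to the mean wait. No stability condition is needed.
\item Customers arrive in Poisson batches of size $c$, the service time is constant, the load is below one, and all the servers take multiple vacations together. The system then behaves as an $M/D/1$ vacation queue, and (\ref{classical}) holds in the limit $n\to\infty$. So for no $c$ can $V^e$ in part (a) be replaced by a variable with a smaller mean.
\item $V$ is constant, and all the servers leave just before customer 1 is admitted. This customer waits $V=2E[V^e]$. So the hypothesis of part (a) cannot simply be dropped, and the best universal constant in part (b) lies between 2 and 9.
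\end{enumerate}

\begin{remark}
The order $\icx$ in part (a) cannot be replaced by $\st$. Take $c=2$, $S=1$, $a_1=a_2=a_3=0$ and $a_4=1/2$. Let each server take one exponential vacation of mean $\varepsilon$ at time $0$, and let $V_-\le V_+$ be the two lengths. The regular waiting times are $0,0,1,1/2$. If $V_+<1$, the waiting times with vacations are $V_-,V_+,1+V_-,1/2+V_+$. As $\varepsilon\downarrow0$,
\[
4P(W_v^{(4)}>\tfrac12+\varepsilon)\to1+2e^{-1}-e^{-2},\qquad 4P(W^{(4)}+V>\tfrac12+\varepsilon)\to1+e^{-1},
\]
and the first limit is the larger one.
\end{remark}

\subsection{Decomposition of the Number of Customers}

We now let the length of a vacation depend on the arrivals. In return, we require batch Poisson input and synchronous vacations.

\begin{assumption}\label{as.modes}
Batches distributed as $B\ge1$ arrive in a Poisson process of rate $\lambda$, and $\rho=\lambda E[B]E[S]/c<1$. When the system empties, all the servers leave and the vacation mode begins. Arriving customers then accumulate. The servers return together, to a nonempty system, at a stopping time of finite mean. The stopping rule is the same in every cycle. It may use the arrivals during the current vacation mode and fresh auxiliary randomness. In the working mode that follows, the system is an $M^X/G/c$ queue.
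\end{assumption}

Both the regular system and the vacation system regenerate when they empty, and their cycles have finite means. To check this, let $w\ne0$ be the vector of work assigned to the servers in the working mode, and let $|w|$ be its Euclidean norm. Between arrivals $|w|$ decreases at rate $\sum_jw_j/|w|\ge1$. A batch with total work $X$ raises $|w|$ by at most $X$, and $|w|^2$ by at most $2X\sum_jw_j/c+X^2$. So the drift of $|w|$ is at most
\[-(1-\rho)+\lambda E\bigl[\min\bigl(X,X^2/(2|w|)\bigr)\bigr],\]
which is below $-(1-\rho)/2$ for large $|w|$. From a bounded set the system empties before the next arrival with probability bounded away from zero. By Foster's criterion the mean time to empty is at most a constant times $1+|w|$. Finally, the work present at the end of a vacation has a finite mean by Wald's identity.

Let $N$ and $N_v$ be the steady-state numbers of customers in the two systems. Let $p_0$ be the steady-state probability of the vacation mode, and let $Z$ have the law of $N_v$ given that mode. The mean number of busy servers is $c\rho$, and it is at most $c(1-p_0)$. Hence
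\begin{equation}\label{p0}
p_0\le1-\rho.
\end{equation}

We need a formula for the cost of idling. Consider a schedule from $0$ for finitely many customers, with nonrandom arrivals and integrable starting times. At time $t$ let $J(t)$ be the set of servers who are not serving, and let $I(t)=|J(t)|$. Put $x_j(t)=t$ for $j\in J(t)$, and let $x_j(t)$ be the end of the current service otherwise. Keep fixed the starting and departure times of the customers who have started by $t$. Let $H_t(z)$ be the expected total cost when the other customers are served greedily from $z$. Put
\[
r(t)=\lim_{\varepsilon\downarrow0}\frac{H_t(x(t))-H_t(x(t)-\varepsilon\one_{J(t)})}{\varepsilon}\ \ge0.
\]
Note that $r(t)=0$ if all the servers are serving or if no customer is waiting.

\begin{lemma}\label{lem.idle}
For both costs (\ref{costW}) and (\ref{costN}), $E[C]=h(0)+E\int_0^\infty r(t)\,dt$.
\end{lemma}

\begin{proof}
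The process $H_t(x(t))$ begins at $h(0)$ and ends at $C$. Between two starts of service it is Lipschitz, with derivative $r(t)$ almost everywhere. When the schedule starts a customer at time $t$, the greedy schedule from the current vector would start the same customer at the same time. So each of the finitely many jumps has conditional mean zero.
\end{proof}

\begin{theorem}\label{thm.number}
Under Assumption \ref{as.modes},
\begin{equation}\label{mainN}
N\st N_v\icx N+\xi Z\st N+Z,
\end{equation}
where $N$, $\xi$ and $Z$ are independent and $\xi$ is a Bernoulli variable with mean $p_0/(1-\rho)$.
\end{theorem}

For $c=1$ we have $\xi=1$, and the upper bound is the identity (\ref{classical}). Special case 2 above shows that equality can occur for every $c$. The proof bounds the cost of keeping $k$ customers waiting during a vacation by the cost of keeping $k$ extra customers waiting forever in the regular system.

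\begin{proof}
Only the middle inequality needs proof. We use the cost (\ref{costN}) and the customers who arrive in $[0,T]$. Lemmas \ref{lem.run} and \ref{lem.idle} are applied conditionally on the arrivals. All schedules are continued greedily after $T$, which does not change their cost.

Let $H^0_t$ be defined as $H_t$, except that the customers who have started by $t$ are not counted in the number present. Put
\[
r^0(t)=\lim_{\varepsilon\downarrow0}\frac{H^0_t(t\one)-H^0_t((t-\varepsilon)\one)}{\varepsilon}.
\]
If $t\in(0,T)$ is not an arrival epoch, then $r^0(t)$ depends only on the number $k$ of waiting customers, on $\tau=T-t$, and on the future arrivals measured from $t$. Let $\kappa(k,\tau)$ be its mean over these arrivals. It is nondecreasing in $\tau$, because advancing the servers cannot raise the number of customers at any time.

For every schedule and almost every $t\in(0,T)$,
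\begin{equation}\label{share}
r(t)\ge\frac{I(t)}c\,r^0(t),\qquad\text{with equality if }I(t)=c.
\end{equation}
Indeed, for $l\ge0$ the difference $\varphi(l+j)-\varphi(j)$ is nondecreasing in $j$. Thus $H_t-H_t^0$ is nondecreasing. With $J=J(t)$, this fact and parts (b) and (c) of Lemma \ref{lem.run} give, in turn,
\begin{align*}
H_t(x(t))-H_t(x(t)-\varepsilon\one_J)&\ge H^0_t(x(t))-H^0_t(x(t)-\varepsilon\one_J)\\
&\ge H^0_t(t\one)-H^0_t(t\one-\varepsilon\one_J)\\
&\ge\frac{I(t)}c\bigl[H^0_t(t\one)-H^0_t((t-\varepsilon)\one)\bigr].
\end{align*}
If $I(t)=c$ and $t$ is not a departure epoch, then for small $\varepsilon$ all the started customers left before $t-\varepsilon$. The three inequalities are then equalities. This proves (\ref{share}).

Next we bound $\kappa$. Place $k$ extra customers at time $0$, ahead of all the others. Up to time $T$, let the $i$th service start when the $i$th service of the regular system starts, and let it have the same length. If $N(t)$ is the number of customers in the regular system, this schedule has $N(t)+k$ customers. Exactly $k$ of them are waiting whenever $I(t)>0$. The variable $I(t)$ is independent of the arrivals after $t$. Since the work done cannot exceed the work that has arrived, $\int_0^sE[I(t)]dt\ge c(1-\rho)s$ for $s\le T$. Also, the expected greedy cost with the extra customers is at least that without them. Lemma \ref{lem.idle} and (\ref{share}) now give, for $T>\tau$,
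\begin{align*}
\int_0^TE\bigl[\varphi(N(t)+k)-\varphi(N(t))\bigr]dt&\ge\int_0^{T-\tau}\frac{E[I(t)]}c\,\kappa(k,T-t)\,dt\\
&\ge(1-\rho)(T-\tau)\,\kappa(k,\tau).
\end{align*}
Divide by $T$ and let $T\to\infty$. For all $k$ and $\tau$ we obtain
\begin{equation}\label{kappa}
(1-\rho)\,\kappa(k,\tau)\le\Delta(k):=E\bigl[\varphi(N+k)-\varphi(N)\bigr].
\end{equation}

Finally, apply Lemma \ref{lem.idle} to the vacation system, with a cycle beginning at time $0$. In the working mode $r(t)=0$. In the vacation mode $r(t)=r^0(t)$ by (\ref{share}). The state at $t$ is independent of the later arrivals, so (\ref{kappa}) gives
\[
\int_0^TE[\varphi(N_v(t))]dt\le\int_0^TE[\varphi(N(t))]dt+\frac1{1-\rho}\int_0^TE\bigl[\Delta(N_v(t));\text{ vacation at }t\bigr]dt.
\]
Divide by $T$ and use the renewal reward theorem for nonnegative rewards. The result is
\[
E[\varphi(N_v)]\le E[\varphi(N)]+\frac{p_0}{1-\rho}E[\Delta(Z)]=E[\varphi(N+\xi Z)].
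\]
The functions $\varphi(j)=(j-l)^+$ are admissible, and the theorem follows.
\end{proof}

\section{Applications}
In this section the service distribution and the number of servers remain arbitrary. We go through several ways in which the servers may leave and return, and identify the added term in each.

\subsection{Multiple vacations}

{\bf a) Individual vacations.} A server who finds nobody waiting leaves for a vacation, and repeats this until a customer is found. This is the model of Levy and Yechiali \cite{LY}, and it satisfies Assumption \ref{as.rule}.

Let $E[V^2]<\infty$, and let the interarrival times be stationary and ergodic with mean larger than $E[S]/c$. The waiting times in the regular system then increase stochastically to a finite limit $W$ (Loynes \cite{Loynes}). By Theorem \ref{thm.wait} and Fatou's lemma, every limit $W_v$ in distribution of $W_v^{(n)}$ satisfies
\[
W\st W_v\icx W+R.
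\]
In particular, if $E[W]<\infty$ and $V$ is DFR, then
\begin{equation}\label{meanbound}
0\le E[W_v]-E[W]\le\frac{E[V^2]}{2E[V]}.
\end{equation}
For other $V$ we obtain (\ref{meanbound}) with an extra factor 9. We do not know whether this factor can be removed for individual multiple vacations when the input is Poisson.

\medskip\noindent{\bf b) Synchronous vacations.} In a stable $M^X/G/c$ queue, let all the servers leave together when the system empties, and let them repeat the vacation until they find a customer. Assumption \ref{as.modes} holds, and $Z$ is the number of arrivals during a time $V^e$. Writing $B(z)$ for the PGF of $B$, Theorem \ref{thm.number} gives
\[
N_v\icx N+Z,\qquad E[z^Z]=E\bigl[e^{-\lambda(1-B(z))V^e}\bigr].
\]
If $E[W]<\infty$, Little's law then gives (\ref{meanbound}) for {\it every} vacation distribution with a finite mean.

\subsection{A general vacation mode}\label{sec.general}

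We turn to the setting of Kleiner, Frostig and Perry \cite{KFP}, with the working mode now an $M^X/G/c$ queue with $\rho<1$. The vacation mode is arbitrary and may involve services, balking, reneging or disasters. It hands over $Y\ge1$ customers, where $E[Y]<\infty$, and their services start afresh. Let $\Psi(z)$ be the PGF of $Y$, and put
\[
\Psi^e(z)=\frac{1-\Psi(z)}{E[Y](1-z)},\qquad B^e(z)=\frac{1-B(z)}{E[B](1-z)}.
\]
Let $N_1$ be the steady-state number of customers given the working mode. Its law depends on the vacation mode only through the law of $Y$.

\begin{corollary}\label{cor.mode}
Suppose that $\Psi^e(z)/B^e(z)$ is the PGF of a random variable $Z$. This is always so when $B=1$. Then for every nondecreasing convex $\varphi$,
\begin{equation}\label{mode}
\rho E[\varphi(N_1)]+(1-\rho)E[\varphi(Z)]\le E[\varphi(N+Z)],
\end{equation}
where $N$ and $Z$ are independent.
\end{corollary}

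For $c=1$, the theorem of \cite{KFP} states that $E[z^{N_1}]=E[z^N\mid N>0]\,\Psi^e(z)/B^e(z)$. Since then $P(N>0)=\rho$, this is exactly equality in (\ref{mode}).

\begin{proof}
We construct a stopping rule that delivers the same $Y$. Let $\psi_k=P(Y=k)$ and $b_k=P(B=k)$. Let $g_k\ge0$ be the coefficients of $(1-\Psi(z))/(1-B(z))$. Their sum is $E[Y]/E[B]$, and
\[
\psi_k+g_k=1_{\{k=0\}}+\sum_{j<k}g_jb_{k-j}.
\]
Let customers accumulate, and when their number becomes $k$, end the vacation with probability $\psi_k/(\psi_k+g_k)$. By induction, level $k$ is visited with probability $\psi_k+g_k$. So the vacation ends there with probability $\psi_k$, and the mean time spent there is $g_k/\lambda$. This rule satisfies Assumption \ref{as.modes}, and it has the given $Y$, $N_1$ and $Z$.

We may assume that the right side of (\ref{mode}) is finite. The law of $N_v$ is a mixture of the laws of $Z$ and $N_1$ with weights $p_0$ and $1-p_0$. So Theorem \ref{thm.number} can be written as
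\begin{multline*}
(1-p_0)\bigl(E[\varphi(N_1)]-E[\varphi(N)]\bigr)\\
\le\frac{p_0}{1-\rho}\Bigl(E[\varphi(N+Z)]-\rho E[\varphi(N)]-(1-\rho)E[\varphi(Z)]\Bigr).
\end{multline*}
The last bracket is nonnegative because $\varphi$ is nondecreasing. Multiply by $\rho/(1-p_0)$. By (\ref{p0}) the factor in front of the bracket is then at most one, and (\ref{mode}) follows.
\end{proof}

For single arrivals, Corollary \ref{cor.mode} therefore extends each vacation mode analyzed in \cite{KFP} to an $M/G/c$ working mode, in the form of an upper bound.

\subsection{Related systems with setup times}

In these systems an idle server is switched off and needs a setup before it can serve again. We keep the arbitrary arrivals and i.i.d.\ services of Section \ref{sec.model}. Now $W_v^{(n)}$ denotes the time until service begins in the system with setups.

\subsubsection{Setups attached to customers}

A customer who finds an idle server seizes it, waits for a setup time and is then served by it. The setup times are i.i.d.\ copies of $V$, independent of the arrivals and services.

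\begin{corollary}
If $E[V^2]<\infty$, the conclusions of Theorem \ref{thm.wait} hold for this system.
\end{corollary}

\begin{proof}
Setups can only delay the starts, so only Step 2 of the proof needs attention. Suppose that customer $i$ seizes server $j$, with $x_j\le a_i$. For this step define
\[
\gamma_u(v)=f(v^+)+E[h_{i+1}(z)],\qquad z_j=a_i+v^++S,\quad z_k=(x_k\vee a_i)+u\quad(k\ne j).
\]
Omit from $\Phi$ the terms of customers $1,\dots,i-1$. Before the step, the rest is at most $\gamma_u(u)$, with equality for $u\le0$. After the step, its conditional mean given $V$ is at most $\gamma_u(u+V)$, with equality for $u\ge0$. By Lemma \ref{lem.run}(b), the mean increment given $V$ is again at least (\ref{increment}) for $u\ge0$ and at most (\ref{increment}) for $u\le0$. So (\ref{shift}) holds, and the other steps are unchanged.
\end{proof}

\subsubsection{Exponential setups with a common queue}

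Here each server is serving, setting up or off, and all are off initially. A server who completes a service or a setup takes the first waiting customer, and is switched off if there is none. The setup times are independent and exponential with rate $\beta$. Let $Q(t)$ be the number of waiting customers and $I(t)$ the number of servers who are not serving.

\begin{assumption}\label{as.setup}
At every time $t$, at least $\min(Q(t),I(t))$ servers are setting up. Further setups may be begun or cancelled by any rule that does not anticipate setup completions or the lengths of services not yet begun.
\end{assumption}

This includes the ON/OFF policy of \cite{GHA,PD}, where superfluous setups are cancelled. It also includes the first-come first-served version of the model of \cite{HS} with exponential setups, where they are not. For $c\ge2$ it excludes setups performed one at a time.

\begin{theorem}\label{thm.setup}
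Under Assumption \ref{as.setup}, for every $c$ and every $n$,
\[
W^{(n)}\st W_v^{(n)}\icx W^{(n)}+V,
\]
where $V$ is exponential with rate $\beta$. In particular, $0\le E[W_v^{(n)}]-E[W^{(n)}]\le1/\beta$.
\end{theorem}

\begin{proof}
The first inequality follows from monotonicity, as before. For the second, condition on the arrivals and apply Lemma \ref{lem.idle} to the first $n$ customers with the cost (\ref{costW}). Let $\omega(t)$ be the left derivative of $H_t$ at $x(t)$ with respect to one coordinate in $J(t)$, computed before any service is started at $t$. By symmetry the choice of the coordinate is immaterial. Put $\omega(t)=0$ if there is no such coordinate. The process $\omega$ is nonnegative and predictable.

Suppose that $t$ is not an arrival epoch or a completion epoch. Let $q$ be the smaller of $I(t)$ and the number of waiting customers among the first $n$. Advancing all the servers of $J(t)$ by a small $\varepsilon$ has the same effect as advancing $q$ of them, because the others have nobody to serve before $t$. By Lemma \ref{lem.run}(c),
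\[
r(t)\le q\,\omega(t)\le\min(Q(t),I(t))\,\omega(t).
\]
Setups are completed with intensity at least $\beta\min(Q(t),I(t))$. If $\tau_1<\tau_2<\cdots$ are the completion epochs, the compensation formula gives
\begin{equation}\label{compensation}
nD(0)=E\int_0^\infty r(t)\,dt\le\frac1\beta E\Bigl[\sum_k\omega(\tau_k)\Bigr],
\end{equation}
with $D$ as in the proof of Theorem \ref{thm.wait}.

Every service ends at some $\tau_k$ plus a finite sum of service times. Given the arrivals and all the service times, the points $\tau_k$ have a bounded intensity. So almost surely no completion of a service or setup coincides with another one or with an arrival.

Consider at time $\tau_k$ those of the first $n$ customers who have not yet started. The actual future of the system is a schedule for them from the current vector. In this schedule the server who has just been set up makes a run from $\tau_k$. By Lemma \ref{lem.run}(a), $\omega(\tau_k)$ is at most the conditional mean weight of this run. No customer belongs to two such runs. Hence
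\[
E\Bigl[\sum_k\omega(\tau_k)\Bigr]\le\sum_{i=1}^nE[f'(s_i-a_i)]=nD'(0).
\]
Together with (\ref{compensation}), this is (\ref{goal}) with $d=1/\beta$ and $\mu=0$. By (\ref{LST}), the corresponding $R$ is exponential with rate $\beta$.
\end{proof}

Under the ON/OFF policy, a first customer who is followed by a long gap in the arrivals waits for nearly one mean setup time on average. So the constant $1/\beta$ is best possible for every $c$.

\end{document}
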